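\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
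\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}

\title[Pathwise superhedging with It\^o signatures]{Pathwise superhedging with It\^o signatures:\\ sums of squares and convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We prove a quantitative pathwise pricing--hedging duality for strategies that are linear functionals of the It{\^o} signature of a path extended by its quadratic variation. The quadratic variation is assumed to be bounded, and its increments may be subject to a convex cone constraint, which covers uncertain volatility in any dimension. Every Lipschitz function of finitely many signature coordinates is superhedged, on all admissible rough paths, by a single strategy of degree at most $N$. The capital needed exceeds the largest martingale price by at most $N^{-1/2}$ times a logarithmic factor. The exponent $1/2$ cannot be improved, already in the Bachelier model, and the duality fails if the strategies are built from the signature of time and price alone. For payoffs that are linear in the signature, the hedge is certified by a sum-of-squares identity in the quasi-shuffle algebra. This gives a Positivstellensatz with polynomial degree bounds for continuous martingales with bounded quadratic variation.
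\end{abstract}

\maketitle

\noindent \textbf{Key words:} It{\^o} signature; quasi-shuffle algebra; pathwise superhedging; volatility uncertainty; martingale inequality; sum of squares; rate of convergence.

\noindent \textbf{MSC 2020 Classification:} Primary: 60L10; Secondary: 91G20; 60G44; 14P10; 41A25.

\section{Introduction}

The seller of a derivative who is unsure about volatility needs a trading strategy that covers the claim in every plausible scenario. Finding the cheapest such strategy is an optimization problem over all non-anticipative functionals of the price path. Linear functionals of the truncated \emph{signature}, that is, finite linear combinations of iterated integrals, are a natural finite-dimensional substitute. They have been used for hedging~\cite{LNP20,GWZ26}, optimal stopping~\cite{BPS25} and stochastic control~\cite{BBH24}, and approximation rates for signature regression are studied in~\cite{HSS26}.

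Ceylan, Kwossek and Pr{\"o}mel~\cite{CKP26} consider the It{\^o} signature of a path extended by time and quadratic variation. They show that its linear functionals form an algebra under the quasi-shuffle product and therefore approximate continuous functionals on compact sets of rough paths. Since trading gains belong to the same algebra, they suggest applying it to hedging, and mention the mean-variance problem as an example. For superhedging, density on compact sets is not enough. The hedge has to dominate the claim on a non-compact set of paths, it has to be an integral against the price alone, and its initial capital has to be close to the optimal one.

Pathwise pricing--hedging dualities in continuous time are known for much larger classes of strategies. If the pricing equation has a smooth solution, then its gradient is a pathwise hedge, see~\cite{Lyo95}. Dolinsky and Soner~\cite{DS14} treat path-dependent claims under strong continuity assumptions, which exclude options on realized variance. Such options are covered by~\cite{BCH17}, and, together with constraints on the volatility, by~\cite{BKN20}. In the last two works, gains are lower limits along infinite sequences of simple strategies, and the limit cannot be omitted in general, see~\cite[Example~3.6]{BKN20}. These theorems give no bound on the complexity of a nearly optimal hedge.

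The purpose of this paper is to prove such a bound for signature strategies. We consider rough paths whose quadratic variation, together with auxiliary components such as time, has increments in a fixed convex cone and bounded total variation. The payoff $F$ is a Lipschitz function of finitely many signature coordinates of degree at most $\ell$, for instance an Asian call or a call on realized covariance. Let $P(F)$ be its largest expectation over the corresponding martingale models. Let $\Pi_N(F)$ be the infimum of the capitals from which a single signature strategy, with gains of degree at most $N$, dominates $F$ on every admissible path. Theorem~\ref{thm: main} states that, for all large $N$,
\begin{equation}\label{eq: intro}
  P(F) \le \Pi_N(F) \le P(F) + C\,\frac{(\log N)^{\ell+1}}{\sqrt N}.
\end{equation}
No ellipticity and no regularity of a value function are assumed, and the exponent $1/2$ depends neither on the number of assets nor on the number of coordinates that enter the payoff. Our class of payoffs is smaller than the one in~\cite{BKN20}. In exchange, the hedge is taken from an explicit finite-dimensional space. To our knowledge, even the convergence of $\Pi_N(F)$ to $P(F)$ is new.

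If $F$ is itself linear in the signature, we obtain an algebraic statement. The surplus of the hedge can then be written in terms of squares in the quasi-shuffle algebra, so that the superhedging inequality is verified by comparing finitely many coefficients. In particular, every linear inequality between expected iterated integrals of continuous martingales with $\tr[X]_T\le1$ follows, up to an error $\epsilon$, from It{\^o}'s product rule and the positivity of squares of degree about $\epsilon^{-2}$; see Corollary~\ref{cor: positivstellensatz}. That martingale inequalities have deterministic counterparts is known in discrete time from~\cite{BN14}, which builds on Burkholder's method. The form of our certificate is modelled on Putinar's theorem~\cite{Put93} and Lasserre's hierarchy~\cite{Las01}. That hierarchy has been applied to option pricing in finite-dimensional Markov models~\cite{LPZ06}, and rates for control problems on compact finite-dimensional state spaces can be found in~\cite{STL24}. In our setting the algebra is not finitely generated and its coordinates are in general unbounded.

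The proof transfers the problem to a sphere. We approximate the relevant signature coordinates by linear functions of a unit vector that is rotated by the path. The value function of the resulting control problem is then convolved with the square of a polynomial. Since the dynamics consist of rotations, this preserves the Bellman inequality exactly and turns it into a sum of squares. Finally, we return to finite degree by means of a factorial estimate which is itself proved with sums of squares. Developments into compact groups were used to study signatures by Chevyrev and Lyons~\cite{CL16}. Polynomial kernels on the sphere are the main tool of Fang and Fawzi~\cite{FF21}, and the smoothing of value functions by averaging is familiar from Krylov~\cite{Kry00}. The factorial estimate is an algebraic analogue of moment bounds such as those of Carlen and Kr{\'e}e~\cite{CK91}.

\medskip
\noindent \textbf{Organization of the paper:} Section~\ref{sec: setting} introduces the algebra, the admissible paths and the cone of certificates. In Section~\ref{sec: main} we state and prove the superhedging theorem. Section~\ref{sec: applications} contains its consequences for continuous payoffs, calibrated prices and martingale inequalities. In Section~\ref{sec: examples} we show that the exponent in~\eqref{eq: intro} is optimal, that the quadratic variation cannot be removed from the strategies, and that some restriction on the payoff is needed. Appendix~\ref{app: kernel} contains a kernel estimate.

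\section{The It\^o signature of extended paths}\label{sec: setting}

We fix $d\ge1$ and $m\ge0$. The price path $X$ takes values in $\R^d$. It is accompanied by a path $B=(A,[X])$ of finite variation with values in $V:=\R^m\times\Sym(d)$, where $\Sym(d)$ denotes the symmetric $d\times d$ matrices. We write $\Sym_+(d)$ for the positive semidefinite ones.

\subsection{Algebraic setting}

Let $Q^{ij}\in V^*$ be the functional that returns the $(i,j)$ entry of the matrix component. Fix a basis $(\beta_l)$ of $V^*$ with dual basis $(\zeta_l)$ of $V$. The \emph{letters} are the symbols $X^1,\dots,X^d$, of degree $1$, and the $\beta_l$, of degree $2$. The degree $|w|$ of a word $w$ is the sum of the degrees of its letters. We write $\cA$ for the linear span of all words, $\cA_N$ for the span of the words of degree at most $N$, and $\hA$ for the space of formal series. The projection of $a\in\hA$ onto $\cA_N$ is denoted by $a^{\le N}$.

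Appending a letter $z$ to $a$ is written as $\int a\dd z$. We extend this notation linearly in $z$, and identify $z$ with $\int 1\dd z$. Every $a\in\hA$ has a unique representation
\begin{equation*}
  a=a_\emptyset+\sum_i\int a_i\dd X^i+\sum_l\int a'_l\dd\beta_l,\qquad a_\emptyset\in\R,
\end{equation*}
for which we also write $\d a=\sum_i a_i\dd X^i+\sum_l a'_l\dd\beta_l$. The \emph{quasi-shuffle product} is defined recursively by $(ab)_\emptyset=a_\emptyset b_\emptyset$ and
\begin{equation}\label{eq: product rule}
  \d(ab)=a\dd b+b\dd a+\sum_{i,j}a_ib_j\dd Q^{ij}.
\end{equation}
It is commutative, associative and graded, see~\cite{Hof00}. All products and squares of elements of $\hA$ refer to it. Elements of the form $\int h\cdot\d X:=\sum_i\int h_i\dd X^i$ are called \emph{gains}.

\subsection{Admissible paths and martingale models}

Throughout, we fix
\begin{enumerate}
  \item[(i)] a closed convex cone $\cK\subset\R^m\times\Sym_+(d)$ with $\cK\ne\{0\}$,
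  \item[(ii)] a \emph{clock} $\tau\in V^*$, which is strictly positive on $\cK\setminus\{0\}$, and
  \item[(iii)] a \emph{horizon} $J$, which is either $[0,1]$ or $\{1\}$.
\end{enumerate}
Let $\cK^*:=\{\alpha\in V^*:\alpha\ge0\text{ on }\cK\}$. The set $K:=\{\zeta\in\cK:\tau(\zeta)=1\}$ is compact. Hence, for each $\beta\in V^*$, we have $C\tau\pm\beta\in\cK^*$ if $C$ is large enough.

\begin{definition}
  An \emph{admissible path} $Z$ consists of a continuous rough path $\bX=(X,\mathbb X)$ over $\R^d$ on an interval $[0,T]$, of finite $p$-variation for some $p\in(2,3)$, and a continuous path $A\colon[0,T]\to\R^m$, such that $X_0=0$, $A_0=0$ and $B:=(A,[\bX])$ satisfies
  \begin{equation*}
    B_t-B_s\in\cK\quad\text{for all }s\le t,\qquad\text{and}\qquad\tau(B_T)\in J.
  \end{equation*}
  Here $[\bX]_t:=X_t\otimes X_t-\mathbb X_{0,t}-\mathbb X_{0,t}^\top$ is the rough path bracket.
\end{definition}

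Then $B$ has finite variation, and $(X,B)$ has a canonical rough path lift. For a word $w$, let $w(Z)$ be the corresponding coordinate of its signature over $[0,T]$, where the letter $\beta_l$ stands for the path $\beta_l(B)$. By~\cite[Proposition~2.6]{CKP26}, applied to the lift of $(X,A)$, the linear extension $a\mapsto a(Z)$ is an algebra homomorphism from $\cA$ to $\R$. The same holds on each subinterval $[0,t]$. A gain is evaluated as a rough integral. Under Property~(RIE) it is the limit of left-point Riemann sums, see~\cite[Section~3]{CKP26}.

\begin{definition}
  A \emph{model} $Z=(X,A)$ consists of a continuous local martingale $X$ and a continuous adapted process $A$, defined on some filtered probability space and some interval $[0,T]$, such that both start at $0$, the increments of $B:=(A,[X])$ lie in $\cK$, and $\tau_T$ is bounded, where $\tau_t:=\tau(B_t)$. We write $\cM$ for the class of models with $\tau_T\in J$ almost surely.
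\end{definition}

If $Z\in\cM$, then almost every sample path is admissible with respect to the It{\^o} lift, and $w(Z)$ is the iterated It{\^o} integral, see~\cite[Section~4]{CKP26}. By the Burkholder--Davis--Gundy inequality these integrals have moments of all orders, and gains have mean zero. For $\zeta=(a,q)\in K$, we write $Z^\zeta$ for the model with $B_t=t\zeta$, in which $X$ is a Brownian motion with covariance~$q$.

\begin{example}\label{ex: cones}
  The length and the parametrization of the time interval play no role. In particular, the following situations are included.
  \begin{enumerate}
    \item[(a)] \emph{Bounded total variance.} Take $m=0$, $\cK=\Sym_+(d)$, $\tau=\tr$ and $J=[0,1]$. Then $\cM$ consists of all continuous martingales with $X_0=0$ and $\tr[X]_T\le1$.
    \item[(b)] \emph{Uncertain volatility}, cf.~\cite{ALP95,Lyo95}. For a non-empty compact convex set $\Sigma\subset\Sym_+(d)$, take $m=1$, $\cK=\{(t,tq):t\ge0,\,q\in\Sigma\}$, $\tau(t,q)=t$ and $J=\{1\}$. Up to a time change, $A_t=t$ and $\d[X]_t/\d t\in\Sigma$ on $[0,1]$.
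    \item[(c)] \emph{Control and stopping.} Let $A$ consist of time and a drift whose derivative lies in a compact convex set, and let $[X]$ be time multiplied by the identity. With $J=[0,1]$, a model describes a control and a stopping time for a Brownian motion.
  \end{enumerate}
\end{example}

\subsection{Sums of squares and a factorial estimate}

\begin{definition}
  Let $\cC_N$ be the set of finite sums of elements of $\cA_N$ of the forms
  \begin{equation*}
    \int h\cdot\d X,\qquad a^2,\qquad(1-\tau)a^2,\qquad\int a^2\dd\alpha,
  \end{equation*}
  where $h\in\cA^d$, $a\in\cA$ and $\alpha\in\cK^*$. If $J=\{1\}$, we also allow the form $(1-\tau)a$. We write $a\preceq_Nb$ if $b-a\in\cC_N$.
\end{definition}

Apart from the gains, all these elements are non-negative on every admissible path. Thus $a\preceq_Nb$ implies $\E[a(Z)]\le\E[b(Z)]$ for $Z\in\cM$. Moreover, $\cC_N$ is a convex cone in a finite-dimensional space. It therefore contains the integral of every integrable $\cC_N$-valued function against a finite positive measure, whether or not it is closed.

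In this section, $C$ denotes constants that depend only on $\cK$, $\tau$ and the letters, and that may change from line to line.

\begin{proposition}\label{prop: words}
  Every word $w$ of degree $N\ge1$ satisfies $\pm w\preceq_{4N}C^NN^{-N/2}$.
\end{proposition}

\begin{proof}
  If $w$ ends in a letter $X^i$, then $\pm w$ is a gain and there is nothing to prove. So let $w=\int v\dd\beta_l$. We omit the index of $\preceq$ and check the degrees at the end. If $\beta$ is a letter of degree $2$ or one of the $Q^{ii}$, then, for all $a,b\in\cA$,
  \begin{equation}\label{eq: am gm}
    C\int(a^2+b^2)\dd\tau-2\int ab\dd\beta=\frac12\int(a-b)^2\dd(C\tau+\beta)+\frac12\int(a+b)^2\dd(C\tau-\beta)\succeq0.
  \end{equation}
  Set
  \begin{equation*}
    y:=N(1-\tau),\qquad y_i:=\frac{y^i}{\sqrt{(2i)!}},\qquad s_k:=\sum_{i=0}^k\frac{y^{2i+1}}{(2i+1)!},\qquad I_k(a):=\sum_{i=0}^k\int(y_ia)^2\dd\tau.
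  \end{equation*}
  The $i$-th term of $s_k$ equals $y_iy_{i+1}$ times a number in $[1,\sqrt2]$. Hence~\eqref{eq: am gm} gives
  \begin{equation}\label{eq: weighted am gm}
    \int s_kab\dd\beta\preceq C\big(tI_k(a)+t^{-1}I_{k+1}(b)\big),\qquad t>0.
  \end{equation}

  Let $w'=\int v'\dd z$ be a non-empty word. We have $\d s_k=-N\sum_{i\le k}y_i^2\dd\tau$, and $s_k$ is $1-\tau$ times a sum of squares. So~\eqref{eq: product rule} yields
  \begin{equation*}
    NI_k(w')=\int s_k\dd(w'^2)-s_kw'^2\preceq\int s_k\dd(w'^2).
  \end{equation*}
  If $z=X^i$, the right-hand side is a gain plus $\int s_kv'^2\dd Q^{ii}$, and thus is $\preceq CI_{k+1}(v')$. If $z$ has degree $2$, it equals $2\int s_kw'v'\dd z$, which by~\eqref{eq: weighted am gm} is $\preceq\frac N2I_k(w')+\frac CNI_{k+1}(v')$. In both cases,
  \begin{equation*}
    I_k(w')\preceq(C/N)^{|z|}I_{k+1}(v').
  \end{equation*}
  For the empty word we have $NI_k(1)=(s_k)_\emptyset-s_k\preceq e^N$. Removing the letters of $v$ one at a time, we obtain $I_0(v)\preceq(C/N)^{N-2}e^N/N$. Finally, \eqref{eq: am gm} and $\tau\preceq1$ give $\pm w\preceq C(tI_0(v)+t^{-1})$, and the choice $t=N^{N/2}$ proves the estimate.

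  Every term used above has degree at most $4k+2|v'|+2$ for a prefix $v'$ of $v$ and an index $k$ with $k+|v'|\le N-2$. This is at most $4N$.
\end{proof}

For $R\ge1$, we say that $a\in\hA$ has \emph{type} $(c,R)$ if the coefficient of each word $w$ in $a$ is at most $cR^{|w|}$ in absolute value. In a product, each letter of a resulting word comes from the first factor, from the second, or from one of the $d^2$ brackets in~\eqref{eq: product rule}. Hence the product of two series of types $(c,R)$ and $(c',R)$ has type $(cc',CR)$.

\begin{lemma}\label{lem: tails}
  There is a constant $C_0\ge1$ with the following property. Let $a\in\hA$ have type $(c,R)$ and no terms of degree less than $M$, where $M\ge C_0R^2$ is an integer. Then
  \begin{equation*}
    \pm a^{\le N}\preceq_{4N}c\,2^{-M}\qquad\text{for all }N.
  \end{equation*}
  Moreover, for $Z\in\cM$, the series $a(Z)$ converges absolutely in $L^2$, and $\|a(Z)\|_{L^2}\le c\,2^{-M}$.
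\end{lemma}

\begin{proof}
  There are at most $C^i$ words of degree $i$. For such a word $w$, the square $w^2$ is homogeneous of degree $2i$ and has type $(1,C)$. Proposition~\ref{prop: words} therefore gives $\|w(Z)\|_{L^2}\le C^ii^{-i/2}$. Both claims now follow from $\sum_{i\ge M}(CR)^ii^{-i/2}\le\sum_{i\ge M}4^{-i}\le2^{-M}$, which holds if $C_0$ is large.
\end{proof}

\section{Superhedging with It\^o signatures}\label{sec: main}

\subsection{The superhedging theorem}

For $Y\in\cA^j$ and a continuous function $\Psi\colon\R^j\to\R$ of polynomial growth, we write $F=\Psi(Y)$ for the payoff $Z\mapsto\Psi(Y(Z))$. We define
\begin{align*}
  P(F)&:=\sup_{Z\in\cM}\E[F(Z)],\\
  \Pi_N(F)&:=\inf\big\{c\in\R:\text{some gain }G\in\cA_N\text{ satisfies }c+G(Z)\ge F(Z)\text{ for all admissible }Z\big\}.
\end{align*}
The modulus of continuity of $\Psi$ is $\omega_\Psi(\delta):=\sup\{|\Psi(y)-\Psi(y')|:|y-y'|\le\delta\}$.

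\begin{theorem}\label{thm: main}
  Let $\ell\ge1$ and $Y\in(\cA_\ell)^j$, and set $\delta_N:=(\log N)^{\ell+1}/\sqrt N$. There are constants $C$ and $N_0$, depending only on $\cK$, $\tau$, $\ell$ and $Y$, such that the following holds for all $N\ge N_0$.
  \begin{enumerate}
    \item[(i)] For every uniformly continuous $\Psi\colon\R^j\to\R$, the payoff $F=\Psi(Y)$ satisfies
    \begin{equation*}
      P(F)\le\Pi_N(F)\le P(F)+C\,\omega_\Psi(\delta_N).
    \end{equation*}
    \item[(ii)] If $j=1$, then $P(Y)+C\delta_N-Y\in\cC_N$.
  \end{enumerate}
\end{theorem}

In Example~\ref{ex: cones}(b), part~(i) gives the rate $\delta_N$ for European and Asian basket calls and for calls on realized variance or covariance. The same holds for correlation swaps and calls if $\Sigma$ consists of positive definite matrices.

For the rest of this section, constants may also depend on $\ell$ and $Y$. They never depend on $\Psi$ or on the parameters $k$, $n$, $D$ and $M$ introduced below.

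\subsection{Developments on spheres}

A \emph{development} of dimension $n\ge2$ is given by a unit vector $u_0\in\R^n$ and antisymmetric $n\times n$ matrices $\xi_i$ and $\eta_l$ of operator norm at most $2$. It determines a unique $U\in\hA^n$ with constant term $u_0$ and
\begin{equation}\label{eq: development}
  \d U=\sum_i\xi_iU\dd X^i+\sum_l\eta_lU\dd\beta_l+\frac12\sum_{i,i'}\xi_i\xi_{i'}U\dd Q^{ii'}.
\end{equation}
For a smooth function $\Phi(u,s)$, an antisymmetric matrix $\xi$ and $\zeta\in V$, we set
\begin{equation*}
  \cD_\xi\Phi(u,s):=\frac{\d}{\d t}\Big|_{t=0}\Phi(e^{t\xi}u,s),\qquad
  \cL_\zeta:=\tau(\zeta)\partial_s+\sum_l\beta_l(\zeta)\cD_{\eta_l}+\frac12\sum_{i,i'}Q^{ii'}(\zeta)\cD_{\xi_i}\cD_{\xi_{i'}}.
\end{equation*}
If $\Phi$ is a polynomial in $u$ whose coefficients are entire functions of $s$, then $\Phi(U,\tau)\in\hA$ is well-defined, since $\tau$ has no constant term. By induction over monomials, \eqref{eq: product rule} gives It{\^o}'s formula
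\begin{equation}\label{eq: ito}
  \d\Phi(U,\tau)=\sum_i(\cD_{\xi_i}\Phi)(U,\tau)\dd X^i+\sum_l(\cL_{\zeta_l}\Phi)(U,\tau)\dd\beta_l.
\end{equation}
In particular, $|U|^2:=\sum_iU_i^2=1$. A polynomial that vanishes on the unit sphere $S^{n-1}$ is divisible by $|u|^2-1$. Hence $\Phi(U,\tau)$ depends only on the restriction of $\Phi$ to $S^{n-1}\times\R$.

For an integer $D\ge1$, let $\cP_D$ be the space of functions on $S^{n-1}\times\R$ that are polynomials of degree at most $2D$ in $u$ and $2$-periodic trigonometric polynomials of degree at most $2D^2$ in $s$. We equip it with the supremum norm.

\begin{lemma}\label{lem: bernstein}
  The operators $\cD_{\xi_i}$ and $\cL_{\zeta_l}$ map $\cP_D$ into itself, with norms at most $CD$ and $CD^2$, respectively. If $\Phi\in\cP_D$, then $\Phi(U,\tau)$ has type $(\|\Phi\|_\infty,CD)$.
\end{lemma}

\begin{proof}
  The operators do not raise the degrees. The function $t\mapsto\Phi(e^{t\xi}u,s)$ is entire of exponential type at most $2D\|\xi\|$ and bounded by $\|\Phi\|_\infty$ on $\R$. Bernstein's inequality gives $\|\cD_\xi\Phi\|_\infty\le2D\|\xi\|\|\Phi\|_\infty$, and likewise $\|\partial_s\Phi\|_\infty\le2\pi D^2\|\Phi\|_\infty$. By~\eqref{eq: ito}, the coefficient of a word in $\Phi(U,\tau)$ is obtained by applying one operator for each letter and evaluating at $(u_0,0)$.
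\end{proof}

For a model $Z$, let $O_t$ be the matrix solution of the linear stochastic differential equation~\eqref{eq: development} with $O_0=I$. It is orthogonal by It{\^o}'s formula. For $Z\in\cM$, the series $U(Z)$ converges absolutely in $L^2$ by Lemmas~\ref{lem: tails} and~\ref{lem: bernstein}. Its partial sums by word length are the Picard iterates of the equation, and therefore
\begin{equation}\label{eq: picard}
  U(Z)=O_Tu_0\qquad\text{almost surely}.
\end{equation}

\begin{proposition}\label{prop: sphere}
  For every integer $k>\ell$, there are a development $U$ of dimension $n\le Ck$ and a linear map $L\colon\R^n\to\R^j$ with $\|L\|\le Ck^\ell$ such that $Y-LU$ has no terms of degree less than~$k$.
\end{proposition}

\begin{proof}
  Let $w=z_1\cdots z_p$ be a word with $|w|\le\ell$, possibly empty. On $\R^{p+1}$, with basis $e_0,\dots,e_p$, assign to each letter $z$ the antisymmetric matrix
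  \begin{equation*}
    \sum_{i:\,z_i=z}(e_ie_{i-1}^\top-e_{i-1}e_i^\top),
  \end{equation*}
  which has norm at most $2$. Let $H^w$ be the last component of the solution of~\eqref{eq: development} with these matrices and initial vector $e_0$. Its terms correspond to nearest-neighbour walks from $0$ to $p$ in $\{0,\dots,p\}$, where crossing the $i$-th edge adds $|z_i|$ to the degree. The last term in~\eqref{eq: development} makes two crossings with one letter. Thus $H^w$ has no terms of degree less than $|w|$, and its part $\widetilde w$ of degree $|w|$ equals $w$ plus a combination of words with fewer letters. Consequently, the $\widetilde w$ form a basis of $\cA_\ell$.

  For $t\in[-1,1]$, let $H^{w,t}$ be obtained by using the matrices $t\xi_i$ and $t^2\eta_l$ instead. This multiplies the part of degree $i$ by $t^i$. Consider the polynomials of degree less than $k$ with the supremum norm on $[-1,1]$. By Bernstein's inequality, applied $|w|$ times on shrinking intervals, the functional that returns the coefficient of $t^{|w|}$ has norm at most $Ck^\ell$. The dual unit ball is the convex hull of the point evaluations and their negatives. So Carath{\'e}odory's theorem gives nodes $t_{w,i}\in[-1,1]$ and weights $c_{w,i}$, $0\le i\le k$, that represent this functional and satisfy $\sum_i|c_{w,i}|\le Ck^\ell$. It follows that $\sum_ic_{w,i}H^{w,t_{w,i}}-\widetilde w$ has no terms of degree less than $k$.

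  Let $S:=\sum_{w,i}|c_{w,i}|\le Ck^\ell$. We take the direct sum of the systems indexed by $(w,i)$ and start the block $(w,i)$ at $(|c_{w,i}|/S)^{1/2}e_0$. This is a development $U$ of dimension at most $Ck$, and $\sum_ic_{w,i}H^{w,t_{w,i}}=x_w\cdot U$ for a vector $x_w$ with $|x_w|\le S$. It remains to expand the components of $Y$ in the basis $(\widetilde w)$.
\end{proof}

\subsection{A polynomial supersolution}\label{subsec: supersolution}

Let $\mu$ be the uniform probability measure on $S^{n-1}$. The following kernel of Jackson type is constructed in Appendix~\ref{app: kernel}.

\begin{lemma}\label{lem: kernel}
  For integers $D\ge n\ge2$, there is a polynomial $r$ of degree at most $D$ such that $r^2\le(CD)^n$ on $[-1,1]$ and, for all $u\in S^{n-1}$,
  \begin{equation*}
    \int r(u\cdot v)^2\,\mu(\d v)=1,\qquad m_2:=\int|u-v|^2\,r(u\cdot v)^2\,\mu(\d v)\le\frac{Cn^2}{D^2}.
  \end{equation*}
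\end{lemma}

We now assume that $\Psi$ is $1$-Lipschitz with $\Psi(0)=0$, and let $F=\Psi(Y)$. Let $D$ be a large integer and $k:=\lceil\log_2D\rceil$. Take $U$, $n$ and $L$ from Proposition~\ref{prop: sphere}, let $\Lambda=Ck^\ell\ge1$ be the bound for $\|L\|$, and set
\begin{equation*}
  \delta:=\frac{\Lambda n}{D},\qquad\gamma:=\Lambda D,\qquad\Gamma:=Y-LU,\qquad\phi(u):=\Psi(Lu).
\end{equation*}
Then $D^{-1}\le\delta\le C(\log D)^{\ell+1}/D$. The components of $\Gamma$ have type $(C\Lambda,C)$ and no terms of degree less than $k$. Since $2^{-k}\le1/D$, Lemma~\ref{lem: tails}, applied to $\Gamma$ and to $|\Gamma|^2$, shows that for large $D$
\begin{equation}\label{eq: gamma small}
  \sup_{Z\in\cM}\|\Gamma(Z)\|_{L^2}\le C\delta\qquad\text{and}\qquad(|\Gamma|^2)^{\le M}\preceq_{4M}C\delta^2\quad\text{for all }M.
\end{equation}

Let $r$ be given by Lemma~\ref{lem: kernel}. The same lemma on the circle, with $D^2$ in place of $D$, gives an even $2$-periodic trigonometric polynomial $\rho$ of degree at most $D^2$ with $|\rho|\le CD^2$, $\int_{-1}^1\rho(t)^2\dd t=1$ and $\int_{-1}^1|t|\rho(t)^2\dd t\le C/D^2$. For continuous $f\colon S^{n-1}\times\R\to\R$, define
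\begin{equation*}
  \cT f(u,s):=\int\int_{-1}^1f(v,s+t)\,r(u\cdot v)^2\rho(t)^2\dd t\,\mu(\d v).
\end{equation*}
The operator $\cT$ is positive and fixes the functions $1$ and $s$. It commutes with orthogonal transformations of $u$ and translations of $s$, and hence, on smooth functions, with every $\cL_\zeta$. If $f$ is $2$-periodic in $s$, then $\cT f\in\cP_D$ and
\begin{equation}\label{eq: squares}
  (\cT f)(U,\tau)=\int\int_{-1}^1f(v,t)\,b_{v,t}^2\dd t\,\mu(\d v),\qquad\text{where }b_{v,t}:=r(U\cdot v)\rho(\tau-t)\in\hA.
\end{equation}

We replace the constraint $\tau_T\in J$ by a penalty that is periodic up to a linear term. Let $\chi_0(s):=\gamma\int_0^s\mathbf 1_{\{\lfloor t\rfloor\text{ is odd}\}}\dd t$ for $s\in\R$, and set
\begin{equation*}
  \chi(s):=\begin{cases}\chi_0(s),&\text{if }J=[0,1],\\ \chi_0(s)+\gamma\dist(s,1+2\mathbb Z),&\text{if }J=\{1\}.\end{cases}
\end{equation*}
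Then $\chi$ is $2\gamma$-Lipschitz, and $\chi(s)-\gamma s/2$ is $2$-periodic and bounded by $2\gamma$. Moreover,
\begin{equation}\label{eq: penalty}
  \chi(s)\ge\gamma\min\{\dist(s,J),1\}\quad\text{for }s\ge0,\qquad\chi(1)=0,\qquad\chi_0\le0\quad\text{on }(-\infty,1].
\end{equation}
Taking the supremum over all models, not only those in $\cM$, we define
\begin{equation*}
  W(u,s):=\sup_Z\E\big[\phi(O_Tu)-\chi(s+\tau_T)\big],\qquad(u,s)\in S^{n-1}\times\R.
\end{equation*}

\begin{proposition}\label{prop: value}
  The function $W(u,s)+\gamma s/2$ is continuous, $2$-periodic in $s$ and bounded by $4\gamma$. Moreover,
  \begin{enumerate}
    \item[(i)] $W(u,s)\ge\phi(u)-\chi(s)$, and $\kappa:=\|\cT W-W\|_\infty\le C\delta$,
    \item[(ii)] $\cL_\zeta\cT W\le0$ for all $\zeta\in\cK$, and
    \item[(iii)] $W(u_0,0)\le P(F)+C\delta$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  \emph{(i):} The constant model gives $W\ge\phi-\chi$. Since $|\phi|\le\Lambda\le\gamma$ and $\chi(s+t)\ge\chi(s)-\gamma$ for $t\ge0$, we have $|W+\chi|\le2\gamma$. This gives the asserted bound, and the periodicity is inherited from $\chi$. As $O_T$ is orthogonal, $W$ is $\Lambda$-Lipschitz in $u$. It is also $2\gamma$-Lipschitz in $s$. Hence $\kappa\le\Lambda\sqrt{m_2}+C\gamma/D^2\le C\delta$.

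  \emph{(ii):} By homogeneity we may take $\zeta\in K$. Let $O^\zeta$ be the solution driven by $Z^\zeta$. We claim that
  \begin{equation}\label{eq: supermean}
    \E\big[W(O^\zeta_tu,s+t)\big]\le W(u,s),\qquad t>0.
  \end{equation}
  Partition the sphere into finitely many Borel sets of diameter at most $\epsilon$. In each set choose a point $v$ and an $\epsilon$-optimal model for $W(v,s+t)$. Run $Z^\zeta$ until time $t$, and continue with an independent copy of the model attached to the set that contains $O^\zeta_tu$. The result is a model, and its expected reward from $(u,s)$ is at least the left-hand side of~\eqref{eq: supermean} minus $(1+2\Lambda)\epsilon$. This proves the claim.

  Since $\cT$ is positive and commutes with orthogonal transformations and translations, \eqref{eq: supermean} also holds for the smooth function $\cT W$. The process $(O^\zeta_tu,s+t)$ has generator $\cL_\zeta$, so (ii) follows by differentiating at $t=0$.

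  \emph{(iii):} Given a model $Z$, define $Z'\in\cM$ as follows. Stop $Z$ when its clock reaches $1$. If $J=\{1\}$ and $\tau_T<1$, continue with an independent copy of some $Z^\zeta$ until the clock reaches $1$. Let $O'$ be the terminal value of the solution driven by $Z'$, and set $x:=\E[\min\{\dist(\tau_T,J),1\}]$.

  Consider two stopping times between which the clock increases by at most $1$. By It{\^o}'s isometry, the second moment of the increment of $O_tu_0$ between them is at most $C$ times the expected increment of the clock. We apply this to the added piece, and to the piece of $Z$ on which the clock lies in $[1,2]$. On $\{\tau_T>2\}$ we use that two unit vectors have distance at most $2$. Altogether, $\E|O_Tu_0-O'u_0|^2\le Cx$. By~\eqref{eq: penalty},
  \begin{equation*}
    \E\big[\phi(O_Tu_0)-\chi(\tau_T)\big]\le\E[\phi(O'u_0)]+C\Lambda\sqrt x-\gamma x\le\E[\phi(O'u_0)]+C\Lambda^2/\gamma.
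  \end{equation*}
  Here $\Lambda^2/\gamma\le\delta$, and $\E[\phi(O'u_0)]\le\E[F(Z')]+C\delta$ by~\eqref{eq: picard} and~\eqref{eq: gamma small}.
\end{proof}

A second application of $\cT$ turns these pointwise inequalities into an identity in $\hA$. Define
\begin{equation*}
  \Theta(v,t):=\cT W(v,t)+\kappa-\phi(v)+\chi(t),\qquad\alpha_{v,t}(\zeta):=-\cL_\zeta\cT W(v,t),\quad\zeta\in V.
\end{equation*}
Both are continuous in $(v,t)$ and $2$-periodic in $t$. By Proposition~\ref{prop: value} and Lemma~\ref{lem: bernstein},
\begin{equation}\label{eq: weights}
  0\le\Theta\le C\gamma,\qquad\alpha_{v,t}\in\cK^*,\qquad|\alpha_{v,t}|\le C\gamma D^2.
\end{equation}

\begin{corollary}\label{cor: formal}
  There are a constant $c_1\le P(F)+C\delta$ and a gain $G\in\hA$ such that
  \begin{equation*}
    (\cT\phi)(U)=c_1+(\cT\chi)(\tau)+G-\int\int_{-1}^1\Big(\Theta(v,t)\,b_{v,t}^2+\int b_{v,t}^2\dd\alpha_{v,t}\Big)\dd t\,\mu(\d v).
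  \end{equation*}
\end{corollary}

\begin{proof}
  Let $\Phi:=\cT\cT W$, so that $\cT\phi=\Phi+\kappa+\cT\chi-\cT\Theta$. We substitute $(U,\tau)$ and expand $\Phi(U,\tau)$ by~\eqref{eq: ito}. Applying~\eqref{eq: squares} to $\cT\Theta$ and to $\cL_{\zeta_l}\Phi=\cT(\cL_{\zeta_l}\cT W)$ gives the identity with $c_1=\Phi(u_0,0)+\kappa$. Finally, $c_1\le W(u_0,0)+3\kappa\le P(F)+C\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: main}}

\begin{proof}
  The inequality $P(F)\le\Pi_N(F)$ holds because the sample paths of any $Z\in\cM$ are almost surely admissible and gains have mean zero. For the upper bounds, we first keep the assumptions and the notation of Section~\ref{subsec: supersolution}. We call a series \emph{tame} if it has type $(D^{Cn},CD)$. By Lemmas~\ref{lem: bernstein} and~\ref{lem: kernel}, the series $a_v:=r(U\cdot v)$ and $b_{v,t}$ are tame, uniformly in $v$ and $t$. Tameness is preserved by truncation and, with larger constants, by a fixed number of products.

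  Let $M$ be the smallest integer with $M\ge C_1D^2$ and $M\equiv2\pmod4$. The tameness constants below do not depend on $M$, and $n\le C\log D$. We can therefore fix $C_1$ such that, for all large $D$, Lemma~\ref{lem: tails} gives
  \begin{equation}\label{eq: negligible}
    a\preceq_{16M}D^{Cn}2^{-M}\le\delta
  \end{equation}
  for each of the tame elements $a\in\cA_{4M}$ with $a^{\le M}=0$ that occur below. We may also assume that $M\ge\ell$.

  \emph{Step 1: A polynomial majorant.} Since $\Psi$ is $1$-Lipschitz,
  \begin{equation*}
    q_v(y):=\Psi(Lv)+\frac\delta2+\frac{|y-Lv|^2}{2\delta}\ge\Psi(y),\qquad y\in\R^j,\ v\in S^{n-1}.
  \end{equation*}
  Define $e\in\cA_{2M}$ and $g\in\cA_{4M}$ by
  \begin{equation*}
    e:=1-\int(a_v^{\le M})^2\,\mu(\d v),\qquad g:=\int q_v(Y)(a_v^{\le M})^2\,\mu(\d v)+\frac{e^2}{2\delta}+\frac\delta2|Y|^2.
  \end{equation*}
  On every admissible path we have
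  \begin{equation}\label{eq: majorant}
    g-\Psi(Y)=\int\big(q_v(Y)-\Psi(Y)\big)(a_v^{\le M})^2\,\mu(\d v)+\Big(\frac{e^2}{2\delta}+\frac\delta2|Y|^2-e\,\Psi(Y)\Big)\ge0,
  \end{equation}
  because $|\Psi(y)|\le|y|$. If $j=1$ and $\Psi(y)=y$, then $q_v(Y)-Y=(Y-Lv-\delta)^2/(2\delta)$, and the last bracket equals $(e-\delta Y)^2/(2\delta)$. In this case, the same identity in $\cA$ shows that
  \begin{equation}\label{eq: sos majorant}
    Y\preceq_{4M}g.
  \end{equation}

  \emph{Step 2: An identity of formal series.} Since $Y-Lv=\Gamma+L(U-v)$, we have
  \begin{equation*}
    |Y-Lv|^2=2|\Gamma|^2+2\Lambda^2|U-v|^2-\sum_{i=1}^{j+n}s_{v,i}^2,
  \end{equation*}
  where the $s_{v,i}$ are the components of $\Gamma-L(U-v)$ and of $\sqrt2\,(\Lambda^2I-L^\top L)^{1/2}(U-v)$. These have type $(C\Lambda,C)$. Substituting $U$ into identities that hold on the sphere gives
  \begin{equation*}
    \int a_v^2\,\mu(\d v)=1,\qquad\int|U-v|^2a_v^2\,\mu(\d v)=m_2,\qquad\int\Psi(Lv)\,a_v^2\,\mu(\d v)=(\cT\phi)(U).
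  \end{equation*}
  Together with Corollary~\ref{cor: formal}, this yields
  \begin{equation}\label{eq: formal identity}
    \int q_v(Y)\,a_v^2\,\mu(\d v)=c_2+\delta^{-1}|\Gamma|^2+(\cT\chi)(\tau)+G-\cS,
  \end{equation}
  where $c_2:=c_1+\delta/2+\Lambda^2m_2/\delta\le P(F)+C\delta$ and
  \begin{equation*}
    \cS:=\frac1{2\delta}\sum_i\int(s_{v,i}a_v)^2\,\mu(\d v)+\int\int_{-1}^1\Big(\Theta(v,t)\,b_{v,t}^2+\int b_{v,t}^2\dd\alpha_{v,t}\Big)\dd t\,\mu(\d v).
  \end{equation*}

  \emph{Step 3: Truncation.} Let $\cS_M$ be obtained from $\cS$ by replacing $s_{v,i}a_v$ and $b_{v,t}$ with their truncations at degree $M$. By~\eqref{eq: weights}, $\cS_M$ is tame and belongs to $\cC_{2M+2}$. It agrees with $\cS$ in all degrees up to $M$. Also $e^{\le M}=0$. By~\eqref{eq: formal identity}, the element
  \begin{equation*}
    \Delta:=g-\frac\delta2|Y|^2+\cS_M-c_2-\big(\delta^{-1}|\Gamma|^2+(\cT\chi)(\tau)+G\big)^{\le M}\in\cA_{4M}
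  \end{equation*}
  therefore satisfies $\Delta^{\le M}=0$. In higher degrees it agrees with the tame element $g-\frac\delta2|Y|^2+\cS_M$. Hence $\Delta\preceq_{16M}\delta$ by~\eqref{eq: negligible}. Further, $G^{\le M}$ is a gain, $|Y|^2\preceq_{8\ell}C$ by Proposition~\ref{prop: words}, and the term with $\Gamma$ is controlled by~\eqref{eq: gamma small}. Thus
  \begin{equation}\label{eq: almost done}
    g\preceq_{16M}P(F)+C\delta+\big((\cT\chi)(\tau)\big)^{\le M}.
  \end{equation}

  \emph{Step 4: Removing the penalty.} Let $p:=M/2+1$, which is even. The last term in~\eqref{eq: almost done} is $\chi_p(\tau)$, where $\chi_p$ is the Taylor polynomial of $\cT\chi$ of order $p-1$ at $0$. We have $|\cT\chi-\chi|\le C\gamma/D^2\le C\delta$. Moreover, $\cT\chi(s)-\gamma s/2$ is a trigonometric polynomial of degree at most $2D^2$ that is bounded by $2\gamma$. By Taylor's formula, Bernstein's inequality and~\eqref{eq: penalty}, the polynomial
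  \begin{equation*}
    C\delta+2\gamma(2\pi D^2)^p\frac{s^p}{p!}-\chi_p(s)
  \end{equation*}
  is non-negative on $(-\infty,1]$ if $J=[0,1]$, and at $s=1$ if $J=\{1\}$. In the first case it equals $\sigma_0(s)+(1-s)\sigma_1(s)$, where $\sigma_0$ and $\sigma_1$ are sums of squares and both summands have degree at most $p$. In the second case it is a non-negative constant plus a multiple of $1-s$. In both cases,
  \begin{equation*}
    \chi_p(\tau)\preceq_{2p}C\delta+2\gamma(2\pi D^2)^p\frac{\tau^p}{p!}.
  \end{equation*}
  Now $\tau^p/p!$ is the $p$-fold iterated integral of $\tau$, which has type $(1,C)$ and degree $M+2$. So the last term is tame, and~\eqref{eq: negligible} applies to it. We conclude that
  \begin{equation}\label{eq: certificate}
    g\preceq_{16M}P(F)+C\delta.
  \end{equation}

  \emph{Step 5: Conclusion.} Given a large $N$, choose the largest $D$ with $16M\le N$. Then $D$ is comparable to $\sqrt N$, so that $\delta\le C\delta_N$. Part~(ii) follows from~\eqref{eq: sos majorant} and~\eqref{eq: certificate}.

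  By~\eqref{eq: certificate}, there is a gain $G'\in\cA_N$ with $P(F)+C\delta_N+G'\ge g$ on all admissible paths, and $g\ge F$ by~\eqref{eq: majorant}. After scaling and adding constants, we obtain $\Pi_N(F)\le P(F)+C\operatorname{Lip}(\Psi)\delta_N$ for every Lipschitz function $\Psi$. If $\Psi$ is uniformly continuous, set $\omega:=\omega_\Psi(\delta_N)$ and
  \begin{equation*}
    \widetilde\Psi(y):=\sup_{y'\in\R^j}\big(\Psi(y')-\omega|y-y'|/\delta_N\big).
  \end{equation*}
  Since $\omega_\Psi(t)\le\omega(1+t/\delta_N)$, we have $\Psi\le\widetilde\Psi\le\Psi+\omega$, and $\widetilde\Psi$ is $(\omega/\delta_N)$-Lipschitz. Applying the Lipschitz case to $\widetilde\Psi$ proves~(i).
\end{proof}

\section{Application to robust pricing and martingale inequalities}\label{sec: applications}

\subsection{Pricing--hedging duality}

Without a rate, the duality extends to continuous payoffs.

\begin{corollary}\label{cor: duality}
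  Let $F=\Psi(Y)$, where $Y\in\cA^j$ and $\Psi$ is continuous and of polynomial growth. Then $\Pi_N(F)$ decreases to $P(F)$ as $N\to\infty$.
\end{corollary}

\begin{proof}
  Choose $p\in\mathbb N$ with $\Psi(y)=o(|y|^{2p})$ at infinity. For $\epsilon>0$, there is a Lipschitz function $\Psi_\epsilon$ with $|\Psi(y)-\Psi_\epsilon(y)|\le\epsilon(1+|y|^{2p})$. The payoff $F_\epsilon:=\Psi_\epsilon(Y)+\epsilon(1+|Y|^{2p})$ dominates $F$ and is a Lipschitz function of $(Y,|Y|^{2p})\in\cA^{j+1}$. By Theorem~\ref{thm: main},
  \begin{equation*}
    P(F)\le\lim_{N\to\infty}\Pi_N(F)\le P(F_\epsilon)\le P(F)+2\epsilon\big(1+P(|Y|^{2p})\big),
  \end{equation*}
  and $P(|Y|^{2p})$ is finite by Proposition~\ref{prop: words}.
\end{proof}

The rate is preserved when finitely many options are available for static trading.

\begin{corollary}\label{cor: calibration}
  Let $F$ and $H=(H_1,\dots,H_p)$ be Lipschitz functions of $Y\in(\cA_\ell)^j$. Let the price vector $h_0$ lie in the relative interior of $\{\E[H(Z)]:Z\in\cM\}$. Then, for some $C$ and all large $N$,
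  \begin{equation*}
    0\le\inf_{x\in\R^p}\big(x\cdot h_0+\Pi_N(F-x\cdot H)\big)-\sup\big\{\E[F(Z)]:Z\in\cM,\ \E[H(Z)]=h_0\big\}\le C\delta_N.
  \end{equation*}
\end{corollary}

\begin{proof}
  The first inequality follows by taking expectations. Models can be mixed by a randomization at time $0$. Hence the set of attainable price vectors is convex, and the supremum in the statement is a finite concave function on it. Let $x$ be a supergradient at $h_0$. Then the supremum equals $x\cdot h_0+P(F-x\cdot H)$, and we apply Theorem~\ref{thm: main} to $F-x\cdot H$.
\end{proof}

\subsection{A Positivstellensatz for continuous martingales}

In Example~\ref{ex: cones}(a), the certificates take a particularly simple form.

\begin{corollary}\label{cor: positivstellensatz}
  Let $m=0$, $\tau=\sum_iQ^{ii}$ and $f\in\cA_\ell$. The following are equivalent.
  \begin{enumerate}
    \item[(i)] $\E[f(X)]\ge0$ for every continuous martingale $X$ with $X_0=0$ and $\tr[X]_T\le1$.
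    \item[(ii)] For every $\epsilon\in(0,1/2)$, there are finitely many $a_i,b_i\in\cA$ and $h\in\cA^d$ such that
    \begin{equation*}
      f+\epsilon=\sum_ia_i^2+(1-\tau)\sum_ib_i^2+\int h\cdot\d X.
    \end{equation*}
  \end{enumerate}
  In this case, all terms in~\textup{(ii)} can be chosen of degree at most $C_f\,\epsilon^{-2}(\log(1/\epsilon))^{2\ell+2}$.
\end{corollary}

\begin{proof}
  Taking expectations shows that (ii) implies (i). If (i) holds, then $P(-f)\le0$, and Theorem~\ref{thm: main}(ii) gives $f+\epsilon\in\cC_N$ as soon as $N\ge N_0$ and $C\delta_N\le\epsilon$. Every $\alpha\in\cK^*$ is a sum of functionals $x^\top Qx$ with $x\in\R^d$. By~\eqref{eq: product rule}, $\int a^2\dd(x^\top Qx)$ differs from the square of $\int a\dd(x\cdot X)$ by a gain, and this replacement does not raise the degree.
\end{proof}

\begin{remark}
  Suppose that $\cK^*$ is generated by the functionals $x^\top Qx$ and finitely many others. This holds in Example~\ref{ex: cones}(a), and in Example~\ref{ex: cones}(b) if $\Sigma$ is a polytope. Writing sums of squares by means of Gram matrices, $\inf\{c:c-f\in\cC_N\}$ is then the value of a semidefinite program. By Theorem~\ref{thm: main}(ii), these values are upper bounds for $P(f)$ with error $O(\delta_N)$. The dimension of $\cA_N$ grows exponentially in $N$, so this does not give a polynomial-time algorithm.
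\end{remark}

\section{Examples and lower bounds}\label{sec: examples}

\subsection{Optimality of the rate}

For $\theta$-H{\"o}lder payoffs, Theorem~\ref{thm: main} gives the rate $N^{-\theta/2}$ up to a logarithmic factor. This is optimal as soon as one asset has known volatility, for instance in the Bachelier model.

\begin{theorem}\label{thm: lower bound}
  Suppose that $J=\{1\}$ and $Q^{11}=\tau$ on $\cK$. For every $\theta\in(0,1]$, there are a bounded $\theta$-H{\"o}lder function $\psi$ and $c>0$ such that $F=\psi(X^1_T)$ satisfies
  \begin{equation*}
    \Pi_N(F)-P(F)\ge c\,N^{-\theta/2}(\log N)^{-2}\qquad\text{for all large }N.
  \end{equation*}
\end{theorem}

\begin{proof}
  Let $\psi(x):=\sum_{i\ge1}i^{-2}2^{-\theta i}\cos(2^ix)$, which is $\theta$-H{\"o}lder and bounded by $2$. In every model of $\cM$ we have $[X^1]_T=1$, so $X^1_T$ is standard normal and $\E[F]=P(F)$. We work in a model $Z^\zeta$ on $[0,1]$.

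  Let $H=P(F)+\epsilon+G\ge F$ for a gain $G\in\cA_N$. Then $\|H-F\|_{L^1}=\epsilon$, and $H$ lies in the sum of the Wiener chaoses of order at most $N$. Hypercontractivity gives $\|H\|_{L^4}\le3^{N/2}\|H\|_{L^2}$, see~\cite[Chapter~5]{Jan97}. By H{\"o}lder's inequality, $\|H\|_{L^2}\le3^N\|H\|_{L^1}\le3^N(2+\epsilon)$.

  Choose $\nu=2^i$ with $8N\le\nu^2<32N$. The projection of $\cos(\nu X^1_T)$ onto the chaoses of order at most $N$ has squared norm at most
  \begin{equation*}
    e^{-\nu^2}\sum_{l\le N}\frac{\nu^{2l}}{l!}\le2^Ne^{-\nu^2/2}\le2^Ne^{-4N}.
  \end{equation*}
  Hence $|\E[H\cos(\nu X^1_T)]|\le(2+\epsilon)(3\sqrt2\,e^{-2})^N\le(2+\epsilon)(3/5)^N$. On the other hand,
  \begin{equation*}
    \E[\cos(\nu'X^1_T)\cos(\nu X^1_T)]=\tfrac12\big(e^{-(\nu-\nu')^2/2}+e^{-(\nu+\nu')^2/2}\big),\qquad\nu'\in\R,
  \end{equation*}
  so that $\E[F\cos(\nu X^1_T)]\ge\frac12i^{-2}\nu^{-\theta}$. Therefore $\epsilon+(2+\epsilon)(3/5)^N\ge\frac12i^{-2}\nu^{-\theta}$, which proves the claim.
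\end{proof}

Theorem~\ref{thm: lower bound} concerns part~(i) of Theorem~\ref{thm: main}. We do not know the optimal exponent in part~(ii).

\subsection{Necessity of the quadratic variation}

The extension by the bracket, as proposed in~\cite{CKP26}, is needed for the duality to hold at all.

\begin{proposition}\label{prop: bracket needed}
  Consider Example~\textup{\ref{ex: cones}(b)} with $d=1$ and $\Sigma=[\sigma_1^2,\sigma_2^2]$, where $0\le\sigma_1<\sigma_2$. The payoff $F=\int_0^T(X_t)^2\dd X_t$ has $P(F)=0$. If $c+G\ge F$ on all admissible paths, where the gain $G\in\cA$ involves only the letters for time and price, then
  \begin{equation*}
    c\ge\frac{\sigma_2(\sigma_2^2-\sigma_1^2)}{4\sqrt\pi}.
  \end{equation*}
\end{proposition}

\begin{proof}
  We have $P(F)=0$ because $F$ is a gain. For $i=1,2$, let $\E_i$ refer to the model on $[0,1]$ with volatility $\sigma_i$ on $[0,\frac12]$ and $\sigma_2$ on $[\frac12,1]$. Let $S$ be the sign of $X_1-X_{1/2}$.

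  An iterated integral of time and price over $[0,\frac12]$ is deterministic if it contains no price letter, and has mean zero otherwise. By Chen's identity and the independence of the two halves, $\E_1[GS]=\E_2[GS]$. Expanding $(X_{1/2}+(X_t-X_{1/2}))^2$ for $t\ge\frac12$ gives
  \begin{equation*}
    \E_2[FS]-\E_1[FS]=\frac{\sigma_2^2-\sigma_1^2}2\,\E_2|X_1-X_{1/2}|=\frac{\sigma_2(\sigma_2^2-\sigma_1^2)}{2\sqrt\pi}.
  \end{equation*}
  Since $c+G-F$ is non-negative with mean $c$, we have $|\E_i[(c+G-F)S]|\le c$. So the last display is at most $2c$.
\end{proof}

\begin{remark}
  Corollary~\ref{cor: duality} does not extend to all continuous functionals of the path. In the setting of Proposition~\ref{prop: bracket needed}, add to an admissible path a piecewise linear spike of height $R$ on $[0,\epsilon]$. The bracket is unchanged. As $\epsilon\to0$, the signature converges to that of the original path, while the maximum of the new path is at least $R-o(1)$. Since $R$ is arbitrary, no signature strategy superhedges the lookback payoff $\sup_tX_t$ from finite capital.
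\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem: kernel}}\label{app: kernel}

\begin{proof}[Proof of Lemma~\ref{lem: kernel}]
  Let $p:=\lfloor D/n\rfloor\ge1$ and $t_0:=\pi/(2p+1)$, so that $1/D\le t_0\le\min\{\pi n/D,\pi/3\}$. The normalized Dirichlet kernel
  \begin{equation*}
    f(t):=\frac{\sin((2p+1)t/2)}{(2p+1)\sin(t/2)}
  \end{equation*}
  is a polynomial of degree $p$ in $\cos t$. It satisfies $|f(t)|\le\min\{1,t_0/t\}$ on $(0,\pi]$ and $f\ge2/\pi$ on $[0,t_0]$. Under $\mu$, the angle $t$ between $u$ and $v$ has density proportional to $\sin^{n-2}t$. We define $r(\cos t):=c\,f(t)^n$, where $c$ is chosen such that $r(u\cdot v)^2$ has integral $1$. Then $r$ has degree $np\le D$. Since $(\pi/2)^3<4$,
  \begin{equation*}
    I:=\int_0^\pi f(t)^{2n}\sin^{n-2}t\dd t\ge\Big(\frac2\pi\Big)^{3n-2}\frac{t_0^{n-1}}{n-1}\ge\frac{4^{-n}t_0^{n-1}}{n-1}.
  \end{equation*}
  Thus $r^2\le c^2\le\pi/I\le(CD)^n$. Moreover,
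  \begin{equation*}
    \int_0^\pi t^2f(t)^{2n}\sin^{n-2}t\dd t\le16t_0^2I+\int_{4t_0}^\infty t_0^{2n}t^{-n}\dd t=16t_0^2I+\frac{4^{1-n}t_0^{n+1}}{n-1}\le20t_0^2I.
  \end{equation*}
  As $|u-v|\le t$, we obtain $m_2\le20\pi^2n^2/D^2$.
\end{proof}

\end{document}
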